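# BOUNDED RATIONAL EXTENDED LINEAR COMPLEMENTARITY PROBLEMS ARE MAX-PLUS MINIMAL REALIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Minimal state space realizations of max-plus-linear discrete event systems can be computed by means of the Extended Linear Complementarity Problem (ELCP). We prove a converse. Given an ELCP with rational data and a nonempty bounded solution set, we construct a scalar impulse response, with values in $\mathbb Z\cup\{-\infty\}$, whose minimal realizations are, up to similarity and transposition, affinely and bijectively parametrized by the solutions of the ELCP. The reduction takes polynomial time, the parametrization is a homeomorphism, and boundedness is necessary. In particular, every nonempty finite simplicial complex is a space of minimal realizations. For finite, strictly increasing impulse responses we obtain the solution set as a deformation retract. We also derive consequences for state space transformations and for computational complexity.

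**Keywords:** discrete event systems, max-plus algebra, minimal realization, complementarity problems, universality

## 1. INTRODUCTION

All minimal realizations of a conventional linear system are similar (Kalman, 1963). For max-plus-linear discrete event systems (Baccelli *et al.*, 1992) this is false, and minimal realization has long been a central problem of the theory (Olsder and De Schutter, 1999). In this paper we ask which sets can occur as sets of minimal realizations.

Two general descriptions of these sets are known. De Schutter and De Moor (1995*b*) reduced the realization of finitely many Markov parameters to an Extended Linear Complementarity Problem (ELCP), and De Schutter *et al.* (2002) proposed solving bounded ELCPs with mixed integer or standard complementarity algorithms. Blondel *et al.* (2011) proved that the realizations of a given order of a complete impulse response form a finite union of polyhedra. Neither description says whether realization problems have a special structure that general ELCPs lack. The known co-NP-hardness of minimal realization (Blondel and Portier, 2002) does not describe the solution sets either.

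We show that realization problems are as general as bounded ELCPs, even with one input and one output. Every ELCP with rational data and a bounded solution set can be turned, in polynomial time, into a realization problem whose solutions, up to similarity and transposition, are exactly those of the ELCP. These impulse responses contain $-\infty$. For finite, strictly increasing impulse responses we prove a version up to deformation retraction.

This is a universality theorem in the sense of Mnëv (1988). The closest earlier result is the universality of nonnegative matrix factorization (Shitov, 2016). We borrow from Shitov (2014; 2016) the idea of hiding unwanted entries behind auxiliary terms, and we use the fooling set argument of automata theory (Birget, 1992). Liu (2026) proved that minimal positive realization is $\exists\mathbb R$-complete, using zero Markov parameters to force a chain through the states. That reduction preserves solvability, but not the solution set. Our main new tool is a passage from many inputs and outputs to a single input and output that creates no additional realizations apart from transposes.

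Section 2 fixes the notation and Section 3 proves the main theorem. Section 4 treats increasing impulse responses, and Section 5 gives the consequences.

## 2. BACKGROUND MATERIAL

### 2.1 *Max-plus-linear systems*

Let $\varepsilon=-\infty$, $\mathbb R_\varepsilon=\mathbb R\cup\{\varepsilon\}$ and $\mathbb Z_\varepsilon=\mathbb Z\cup\{\varepsilon\}$. We give $\mathbb R_\varepsilon$ the topology for which $\exp:\mathbb R_\varepsilon\to[0,\infty)$ is a homeomorphism. Write $\oplus$ for maximization and $\otimes$ for addition. Except in Section 2.3, matrix products and powers are max-plus-algebraic, and we omit $\otimes$ in them.

A *system* of order $n$ is a triple $(A,B,C)$ of matrices over $\mathbb R_\varepsilon$ with $A$ of size $n\times n$. Its *Markov parameters* are $G_t=CA^{t-1}B$ for $t\geqslant1$, and their sequence is the *impulse response*. We write $G_t(i,j)$ for the entry that belongs to input $i$ and output $j$.

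The *graph* of the system has the inputs, states and outputs as vertices. The finite entries $B_{vi}$, $A_{vu}$ and $C_{jv}$ are the weights of arcs $i\to v$, $u\to v$ and $v\to j$. The *length* of a walk from an input to an output is the number of states it visits, counted with multiplicity. Thus $G_t(i,j)$ is the largest weight of a walk of length $t$ from $i$ to $j$. The length of a closed walk is its number of arcs, and a *circuit* is a closed walk without repeated states.

In a single-input single-output (SISO) system, a walk from the input to the output is a *run*. A state $s$ is *initial* if $B_s\neq\varepsilon$ and *final* if $C_s\ne\varepsilon$.

### 2.2 *Minimal realizations*

A *realization* of a sequence $g$ is a system with impulse response $g$. It is *minimal* if its order is as small as possible.

A *similarity* replaces $(A,B,C)$ by $(TAT^{-1},TB,CT^{-1})$, where $T$ has exactly one finite entry in each row and column. It permutes the states and rescales them: a constant is added to the arcs entering a state and subtracted from those leaving it. The *transpose* of a SISO system is $(A^{\mathsf T},C^{\mathsf T},B^{\mathsf T})$. Both operations preserve the lengths and weights of runs.

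We call two SISO systems *isomorphic* if one is similar to the other or to its transpose. The *realization space* $\mathcal M(g)$ is the set of minimal realizations of $g$ modulo isomorphism, with the quotient topology.

### 2.3 *Extended Linear Complementarity Problem*

The ELCP (De Schutter and De Moor, 1995*a*) asks for $x\in\mathbb R^d$ such that, in conventional algebra,

$$Ex\geqslant f,\qquad \prod_{i\in\phi}(Ex-f)_i=0\quad\text{for all }\phi\in\Phi, \tag{1}$$

where $\Phi$ is a family of nonempty index sets. Singletons in $\Phi$ express equalities. We assume rational data, and hence, after clearing denominators, integer data. The solution set is denoted by $S$.

**Lemma 1.** In polynomial time one can construct affine functions $y_1(x),\dots,y_D(x)$ with integer coefficients, where $y_a(x)=x_a$ for $a\leqslant d$, and a system of equations of the forms

$$y_a=y_b+y_c\quad(a,b,c\text{ distinct}), \tag{2}$$

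$$\max_{a\in\psi}y_a=\gamma\quad(\psi\neq\emptyset,\ \gamma\in\mathbb Z), \tag{3}$$

whose set of real solutions is $\{y(x):x\in S\}$.

**PROOF.** Equations (3) with a singleton $\psi$ provide constants. Equations (2) then provide copies, negatives, doubles and sums, each in a new, uniquely determined variable. Using the binary expansions of the coefficients, we obtain variables equal to the numbers $(f-Ex)_i$. Now (1) says that the maximum of each of these variables and the constant $0$ is $0$, and that their maximum over each $\phi$ is $0$. □

## 3. THE LINK BETWEEN THE ELCP AND MINIMAL REALIZATION

We first show that boundedness is necessary.

**Lemma 2.** If a scalar sequence $g\not\equiv\varepsilon$ has a realization, then $\mathcal M(g)$ is compact. So it is not homeomorphic to an unbounded solution set of an ELCP.

**PROOF.** After subtracting a suitable constant from all entries of $A$ and $B$, we may assume that $g_t\leqslant0$ for all $t$. Every state $s$ of a minimal realization lies on a run. Hence the supremum $\delta_s$ of the weights of the walks from the input to $s$ is finite. Rescaling gives the entries $B_s-\delta_s$, $A_{s's}+\delta_s-\delta_{s'}$ and $C_s+\delta_s$, which are all at most $0$. The minimal realizations with entries in $[\varepsilon,0]$ form a compact set, and this set maps onto $\mathcal M(g)$. □

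**Theorem 3.** Consider an ELCP with rational data whose solution set $S\subseteq\mathbb R^d$ is bounded. In polynomial time one can construct an integer $n$, numbers $g_1,\dots,g_N\in\mathbb Z_\varepsilon$ with $N=18n$, and a family of SISO systems $\Sigma(x)$, $x\in\mathbb R^d$, of order $n$. These systems have a common graph, their finite entries are affine functions of $x$ with integer coefficients, and the following hold.

(a) A SISO system of order at most $n$ has $g_1,\dots,g_N$ as its first Markov parameters if and only if it is isomorphic to $\Sigma(x)$ for some $x\in S$. This $x$ is unique and depends continuously on the system. Each of its components is a sum of entries of the system.

(b) If $S\neq\emptyset$, then all $\Sigma(x)$ with $x\in S$ have the same impulse response $g$, which takes finitely many values, all in $\mathbb Z_\varepsilon$. The minimal order of $g$ is $n$, and $x\mapsto\Sigma(x)$ induces a homeomorphism from $S$ onto $\mathcal M(g)$.

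The proof has three stages. We encode the ELCP in a system with many inputs and outputs. We then replace each input, state and output by a circuit. Finally, we show that the resulting scalar sequence forces every arc.

### 3.1 *A system with many inputs and outputs*

Apply Lemma 1. Since $S$ is a union of bounded faces of a rational polyhedron, Cramer's rule gives an integer $K\geqslant1$ of polynomial bit size such that $|y_a(x)|\leqslant K/3$ for all $a$ and all $x\in S$. We define a system $\Theta(x)$ that consists of a *core* and of *masks*. Below, $y=y(x)$, and the arcs whose weights are written in terms of $y$ are called *variable*.

*The core.* There is an input $r$, and there are the following parts.

- For each index $a$: a state $v_a$, an output $o_a$, an arc $r\to v_a$ of weight $y_a$, and an arc $v_a\to o_a$ of weight $-y_a$.
- For each equation $e$ of type (3): an output $o_e$, and arcs $v_a\to o_e$ of weight $0$ for $a\in\psi$.
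- For each equation $e$ of type (2): a state $u_e$ and inputs $r_e,r'_e$. The arcs $r_e\to u_e$, $r'_e\to u_e$ and $u_e\to v_b$ have weights $y_a$, $y_c$ and $-y_c$. The arcs $u_e\to v_a$ and $u_e\to v_c$ have weight $0$.

Every core state $v$ has a loop of weight $0$. It also has its own inputs $I_v=\{\alpha_v,\alpha'_v\}$ and outputs $J_v=\{\omega_v,\omega'_v\}$, joined to $v$ by arcs of weight $0$.

Let $G^{\rm c}_t$ denote the Markov parameters of the core. Consider the following *tests*:

$$G^{\rm c}_1(r,o_a)=0\ \text{ for all }a,\qquad G^{\rm c}_1(r,o_e)=\gamma\ \text{ for }e\text{ of type (3)}, \tag{4}$$

$$G^{\rm c}_2(r_e,o_a)=G^{\rm c}_2(r'_e,o_c)=G^{\rm c}_2(r'_e,\omega_{v_b})=G^{\rm c}_2(r_e,o_b)=0\ \text{ for }e\text{ of type (2)}. \tag{5}$$

They hold for $x\in S$.

Conversely, give the variable arcs arbitrary weights in $\mathbb R_\varepsilon$, suppose that the tests hold, and let $y_a$ denote the weight of $r\to v_a$. By (4), $y_a$ is finite, $v_a\to o_a$ has weight $-y_a$, and (3) holds. The first three tests in (5) force the weights $y_a$, $y_c$ and $-y_c$ at $u_e$. The fourth then gives (2). So the weights are those of some $x\in S$.

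*The masks.* Let $i$ be a core input, $j$ a core output and $t\in\{1,2\}$. Call $(i,j,t)$ *free* if $G^{\rm c}_t(i,j)$ does not occur in a test and some core walk of length $t$ from $i$ to $j$ uses a variable arc. Every other triple has a *prescribed value*, given either by its test or by the non-variable arcs. If $(i,j,1)$ is free, then so is $(i,j,2)$, because all states have loops and the pairs in (5) have no walk of length one.

For each pair $(i,j)$ that has a free triple, take the least such $t$ and add a path from $i$ to $j$ through $t$ new states. Its last arc has weight $K$ and its other arcs have weight $0$. Each new state $w$ gets a loop, its own input $I_w=\{\alpha_w\}$ and its own output $J_w=\{\omega_w\}$, all with weight $0$. This completes $\Theta(x)$. Let $k$ be its order.

The masks contribute $K$ to each free triple and $\varepsilon$ to each other triple. For $x\in S$, no core walk weighs more than $K$. We therefore define matrices $G_1,G_2$, without reference to $x$, as follows:

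- free triples get the value $K$;
- the other core triples get their prescribed value;
- entries that involve the input or output of a mask state are read off from the masks.

Put $G_t=G_2$ for $t>2$. Then $(G_t)$ is the impulse response of $\Theta(x)$ for every $x\in S$. Even if $S$ is empty, $G_t(i,j)$ is finite exactly when the graph of $\Theta$ has a walk of length $t$ from $i$ to $j$.

Call $i$ and $j$ *linked* if there is any such walk, or equivalently if $G_2(i,j)\neq\varepsilon$.

**Lemma 4.** Let $u\neq v$ be states of $\Theta$.

- (P1) $G_t(i,j)$ is finite for all $(i,j)\in I_v\times J_v$ and all $t$.
- (P2) If $(i,j)\in I_u\times J_u$ and $(i',j')\in I_v\times J_v$, then $(i,j')$ and $(i',j)$ are not both linked.
- (P3) $G_1(i,j)=\varepsilon$ for some $(i,j)\in I_u\times J_v$.
- (P4) The bipartite graph of linked pairs is connected.

**PROOF.** The loops give (P1).

If $u,v$ are both core states or both mask states, a violation of (P2) requires arcs $u\to v$ and $v\to u$, which do not both exist. Here we use that a mask only joins a pair that is already joined in the core. If $u$ is a core state and $v$ a mask state, a violation requires a mask for the pair $(i,j)\in I_u\times J_u$. There is none.

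If $u,v$ are of the same kind, (P3) holds with $(\alpha_u,\omega_v)$. Otherwise, note that the output of a mask state is linked to only one core input, and its input to only one core output. A core state has two inputs and two outputs of its own, so (P3) follows.

Finally, the graph of $\Theta$ is weakly connected. An input with an arc to $v$ is linked to $\omega_v$, an output with an arc from $v$ is linked to $\alpha_v$, and an arc $u\to v$ links $\alpha_u$ to $\omega_v$. This gives (P4). □

**Lemma 5.** A system of order at most $k$ whose first two Markov parameters are $G_1,G_2$ is similar to $\Theta(x)$ for some $x\in S$.

**PROOF.** By (P1), for each $(i,j)\in I_v\times J_v$ some state has an arc from $i$ and an arc to $j$. By (P2), no state does this for two different $v$. So the order is $k$, and for each $v$ a single state does it for all pairs in $I_v\times J_v$. Give this state the name $v$.

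Let $v$ be a core state and $w$ a mask state. An arc from $v$ to $w$ or to $\omega_w$ would link $\omega_w$ to both inputs in $I_v$, which is impossible. Likewise there is no arc from $w$ or $\alpha_w$ to $v$. So the system is the parallel connection of a core part and a mask part.

For distinct mask states we have $G_1(\alpha_w,\omega_{w'})=\varepsilon$. Hence $\alpha_w$ and $\omega_w$ are joined only to $w$. Since $G_1(\alpha_w,\omega_w)=0$, we can rescale $w$ so that both arcs have weight $0$. The weights of $i\to w$, $w\to j$ and $w\to w'$ are then

$$G_1(i,\omega_w),\qquad G_1(\alpha_w,j),\qquad G_2(\alpha_w,\omega_{w'}). \tag{6}$$

This includes loops and absent arcs. Thus the mask part is that of $\Theta$.

It follows that the core part takes the prescribed value at every triple that is not free. In particular, its value at $(\alpha_u,\omega_v,1)$ is $0$ if $u=v$ and $\varepsilon$ otherwise. So we can rescale the core states in the same way, and read off their arcs from the Markov parameters of the core part as in (6). The triple used to read an arc is free only if that arc is variable in $\Theta$. Hence the core part agrees with that of $\Theta$ outside the variable arcs. It also satisfies (4)–(5), so its weights are those of some $x\in S$. □

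### 3.2 *From many inputs and outputs to one*

Call the inputs and outputs of $\Theta$ *ports*, and number them $\pi=1,\dots,m$. Set

$$H=18(k+1)(m+1),\qquad \beta=12Hm^6+1,\qquad p=\beta^7,$$

$$\ell_\pi=kp+\sum_{h=1}^6\pi^h\beta^h,\qquad n=kp+\sum_{\pi=1}^m\ell_\pi,\qquad N=18n. \tag{7}$$

Then $kp+1<\ell_\pi<(k+1)p$ and $N<Hp$. All these numbers are bounded by a polynomial in $k$ and $m$.

Call an integer $L\leqslant N$

- *pure*, with port $\pi$, if $L=h\ell_\pi-1$ with $h\geqslant1$;
- *mixed*, with ports $i,j$, if $L=h\ell_i+h'\ell_j+tp$, where $i$ is an input, $j$ is an output and $h,h',t\geqslant1$.

In both cases the coefficients of the $\ell_\pi$ are at most $H$.

**Lemma 6.** Suppose that $z_0+\sum_\pi z_\pi\ell_\pi+zp=0$ in integers, where $|z_0|,|z_\pi|\leqslant2H$ and at most six $z_\pi$ are nonzero. Then all coefficients vanish.

Consequently, pure and mixed numbers have a unique representation. If $L_1+L_3=2L_2$ for three such numbers, then their coefficients satisfy the same relation and they have the same ports.

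**PROOF.** The integer
$$z_0+\sum_{h=1}^6\beta^h\sum_\pi z_\pi\pi^h$$
is divisible by $\beta^7$. Its seven coefficients, as a polynomial in $\beta$, have absolute value less than $\beta$. Reducing modulo $\beta,\beta^2,\dots,\beta^7$ in turn shows that they all vanish. Vandermonde's determinant now gives $z_\pi=0$ for all $\pi$, and then $z=0$.

This proves uniqueness and the relation between the coefficients. The constant terms of $L_1,L_2,L_3$ lie in $\{0,-1\}$, so they are equal. Hence the three numbers have equally many ports. By nonnegativity, the ports of $L_1$ and $L_3$ are among those of $L_2$. □

For $1\leqslant L\leqslant N$ define

$$g_L=\begin{cases}0&\text{if }L\text{ is pure},\\ G_t(i,j)&\text{if }L=h\ell_i+h'\ell_j+tp\text{ is mixed},\\ \varepsilon&\text{otherwise.}\end{cases} \tag{8}$$

The *lift* of a system of order $k$ with these ports is the following SISO system.

1. Each port $\pi$ becomes a circuit on states $(\pi,1),\dots,(\pi,\ell_\pi)$. Each state $v$ becomes a path on states $(v,1),\dots,(v,p)$. All these arcs have weight $0$.
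2. Each original arc, loops included, keeps its weight. It now leads from the last state that replaces its tail to the first state that replaces its head.
3. For an input $i$, the state $(i,1)$ is initial and $(i,\ell_i-1)$ is final. For an output $j$, the state $(j,2)$ is initial and $(j,\ell_j)$ is final. The corresponding weights are $0$.

Let $\Sigma(x)$ be the lift of $\Theta(x)$.

A run of a lift that stays in the circuit of $\pi$ has length $h\ell_\pi-1$ and weight $0$. Every other run follows an original walk of some length $t$ from an input $i$ to an output $j$. It has the weight of that walk and length $h\ell_i+h'\ell_j+tp$, and all $h,h'\geqslant1$ occur. So the impulse response of a lift depends only on the original impulse response. For $x\in S$, that of $\Sigma(x)$ is therefore independent of $x$, takes finitely many values, and starts with (8).

### 3.3 *Every realization is a lift*

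**Lemma 7.** A SISO system of order at most $n$ whose first Markov parameters are (8) is isomorphic to the lift of a system of order $k$ whose first two Markov parameters are $G_1,G_2$.

**PROOF.** Every run of length at most $N$ has pure or mixed length. We apply the words pure, mixed and port to the run as well. Call a run or closed walk *short* if its length is at most $6n$. All runs formed below by joining paths and parts of the runs $R_\pi,R_v$ are short. "Dually" means with all arcs reversed and with inputs and outputs interchanged.

*Step 1: closed walks.* If a short closed walk of length $q$ meets a short run of length $L$, then $L$, $L+q$ and $L+2q$ are lengths of runs. By Lemma 6, inserting the closed walk does not change the ports. If the run is pure with port $\pi$, it also follows that $\ell_\pi$ divides $q$. Deleting a closed subwalk from a short run does not change the ports either, since it can be inserted again.

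*Step 2: choice of circuits.* For each port $\pi$, choose a pure run $R_\pi$ with port $\pi$ and length in $(n,2n]$. It repeats a state, so it traverses a circuit $\Gamma_\pi$. By Step 1, the length of $\Gamma_\pi$ is a multiple of $\ell_\pi$.

For each state $v$ of $\Theta$, (P1) gives a run $R_v$ of length $L=\ell_{\alpha_v}+\ell_{\omega_v}+tp\in(n,2n]$. It traverses a circuit $\Gamma_v$, say of length $q$. By Lemma 6, the run lengths $L-q$ and $L+q$ have the ports $\alpha_v,\omega_v$. For each port, their two coefficients are positive and have average $1$, so both equal $1$. Hence $p$ divides $q$. By Lemma 6 again, no $\ell_\pi$ divides $q$. Step 1 therefore shows that

$$\text{no short pure run meets a circuit }\Gamma_v. \tag{9}$$

*Step 3: a short run meets $\Gamma_\pi$ if and only if $\pi$ is one of its ports.* Suppose the run meets $\Gamma_\pi$. Inserting $\Gamma_\pi$ preserves its ports and adds a positive multiple of $\ell_\pi$ to its length. By Lemma 6, $\pi$ is one of the ports.

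In particular, the circuits $\Gamma_\pi$ are pairwise disjoint. Since $n-\sum_\pi\ell_\pi=kp$ is less than every $\ell_\pi$, each $\Gamma_\pi$ has length exactly $\ell_\pi$. At most $kp$ states lie outside these circuits.

Conversely, suppose that a short run with port $\pi$ misses $\Gamma_\pi$. Delete closed subwalks until no state is repeated. The ports are unchanged. If the resulting run is pure, it has at most $kp<\ell_\pi-1$ states. If it has a second port $\pi'$, it has at most $\ell_{\pi'}+kp<\ell_{\pi'}+\ell_\pi$ states. Both are impossible.

*Step 4: orientation.* No other chosen circuit lies in the strongly connected component of $\Gamma_\pi$. Otherwise we could insert into $R_\pi$ a closed walk of length at most $2n$ that visits this circuit, contradicting Step 3 or (9).

For distinct ports, write $\pi\rightsquigarrow\pi'$ if $\Gamma_{\pi'}$ is reachable from $\Gamma_\pi$. In that case a short run meets both circuits, so the two ports form a linked pair. Conversely, if $(i,j)$ is linked, a run of length $\ell_i+\ell_j+2p$ meets both circuits. So exactly one of $i\rightsquigarrow j$ and $j\rightsquigarrow i$ holds.

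A chain $\pi'\rightsquigarrow\pi\rightsquigarrow\pi''$ of three distinct ports would give a short run with three ports. Hence at each port either all links point outwards or all point inwards. By (P4), after transposing the system if necessary, all links point from inputs to outputs.

*Step 5: the circuits partition the states.* Fix $v$ and write $\alpha=\alpha_v$, $\omega=\omega_v$. The only port circuits met by $R_v$ are $\Gamma_\alpha$ and $\Gamma_\omega$, and all visits to the former precede those to the latter.

Suppose that $R_v$ traverses $\Gamma_v$ before its first visit to $\Gamma_\alpha$. Follow $R_v$ up to that visit and continue along $R_\alpha$. The resulting run is pure by Step 3, and it meets $\Gamma_v$. This contradicts (9). So $\Gamma_v$ is reachable from $\Gamma_\alpha$. Dually, $\Gamma_\omega$ is reachable from $\Gamma_v$.

If $\Gamma_u$ and $\Gamma_v$ met for $u\ne v$, we would have $\alpha_u\rightsquigarrow\omega_v$ and $\alpha_v\rightsquigarrow\omega_u$, contradicting (P2). So the $k$ circuits $\Gamma_v$ are disjoint. They avoid the port circuits by (9), and their lengths are multiples of $p$. Hence each has length $p$, the order is $n$, and the chosen circuits partition the states.

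*Step 6: initial and final states.* If $i$ is an input, no arc enters $\Gamma_i$ from another circuit. For port circuits this follows from Step 4. An arc from $\Gamma_v$ would make $\Gamma_i$ reachable from $\Gamma_{\alpha_v}$. This forces $i=\alpha_v$ and puts $\Gamma_v$ in the strongly connected component of $\Gamma_i$, which is impossible. Dually, no arc leads from an output circuit to another circuit.

If a state of $\Gamma_v$ were initial, a path from it to $\Gamma_{\omega_v}$ could be continued along $R_{\omega_v}$. This run would meet only one port circuit, contradicting Step 3 and (9). Dually, no state of $\Gamma_v$ is final.

The run $R_\pi$ stays within the states of $\Gamma_\pi$, so $\Gamma_\pi$ contains an initial and a final state. The direct run along $\Gamma_\pi$ from any initial state to any final state is pure and has length at most $\ell_\pi$. Its length is therefore $\ell_\pi-1$. Hence both states are unique, and we can number $\Gamma_\pi$ as in a lift. There is no further arc within $\Gamma_\pi$, since it would create a circuit shorter than $\ell_\pi$, contradicting Step 1.

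*Step 7: the remaining arcs.* The two smallest mixed numbers with ports $i,j$ are

$$\ell_i+\ell_j+p\qquad\text{and}\qquad\ell_i+\ell_j+2p. \tag{10}$$

An arc from $\Gamma_i$ directly to $\Gamma_j$ would give a shorter run with these ports, so there is none.

Let $(i,j)\in I_v\times J_v$, and take a run of length $\ell_i+\ell_j+p$. If it meets $\Gamma_u$, then $i\rightsquigarrow\omega_u$ and $\alpha_u\rightsquigarrow j$, so $u=v$ by (P2). Thus there are arcs from $\Gamma_i$ to $\Gamma_v$ and from $\Gamma_v$ to $\Gamma_j$.

Now take any arc from an input circuit $\Gamma_i$ to $\Gamma_v$ and any arc from $\Gamma_v$ to an output circuit $\Gamma_j$. They lie on a run that follows these three circuits and repeats no state. By (10), this run visits all their states. So we can number $\Gamma_v$ in such a way that all these arcs have the forms $(i,\ell_i)\to(v,1)$ and $(v,p)\to(j,1)$. A further arc within $\Gamma_v$ would create a circuit shorter than $p$. Inserting it into such a run would give a length strictly between the numbers (10), which is impossible.

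Finally, consider an arc $(u,a)\to(v,b)$ with $u\ne v$, and choose $(i,j)$ as in (P3). The arc lies on a run with ports $i,j$ and length

$$\ell_i+a+(p-b+1)+\ell_j\leqslant\ell_i+\ell_j+2p.$$

The first number in (10) is excluded because $G_1(i,j)=\varepsilon$. Hence $a=p$ and $b=1$. So the graph is that of a lift.

*Step 8: weights.* Rescale the states so that, in every circuit, the arcs from position $h$ to position $h+1$ have weight $0$. One constant per circuit remains free. Use it to make the initial weights on input circuits and the final weights on output circuits zero. The lengths $\ell_\pi-1$ and $2\ell_\pi-1$ each belong to exactly one run, and that run has weight $0$. So the other initial or final weight on $\Gamma_\pi$ is zero, and so is the weight of its closing arc.

The system is now a lift. By Lemma 6, its Markov parameters at the numbers (10) are the entries of the first two Markov parameters of the underlying system. By (8), these are $G_1$ and $G_2$. □

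**PROOF OF THEOREM 3.** All constructions take polynomial time, and similar systems have similar lifts. So the equivalence in (a) follows from Lemmas 5 and 7 and the last paragraph of Section 3.2.

For $a\leqslant d$, the system $\Theta(x)$ has exactly two walks of length one from $r$ to $\omega_{v_a}$. One passes through $v_a$ and has weight $x_a$. The other is a mask and has weight $K\geqslant x_a$. Hence every system isomorphic to $\Sigma(x)$ has exactly two runs of length $\ell_r+\ell_{\omega_{v_a}}+p$, and $x_a$ is the smaller of their weights. So $x$ is unique and $x_a$ is a sum of entries.

All systems in (a) have the same number of arcs, and finite entries stay finite under small perturbations. Their graph is therefore locally constant, so $x$ is continuous.

For (b), the common impulse response was found in Section 3.2. By (a), its minimal order is $n$, and $x\mapsto\Sigma(x)$ induces a continuous bijection onto $\mathcal M(g)$ with a continuous inverse. □

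## 4. INCREASING IMPULSE RESPONSES

Impulse responses that record event times are usually finite and increasing. Their realizations can contain arcs of very low weight that have no effect. The next theorem shows that the topology of $S$ still survives.

**Theorem 8.** Let $S\neq\emptyset$ and $n$ be as in Theorem 3. There is a strictly increasing sequence $\tilde g$ of integers, with eventually constant differences, whose minimal order is $n+1$ and for which $\mathcal M(\tilde g)$ deformation retracts onto a homeomorphic copy of $S$.

**PROOF.** Let the integer $\kappa\geqslant1$ bound the absolute values of the finite $g_L$. Put $M=5N\kappa$ and

$$\hat g_L=\max(g_L,\,L-M),\qquad \tilde g_L=\hat g_L+(M+\kappa)L.$$

The sequence $\tilde g$ is strictly increasing, and its differences are eventually constant. Adding $M+\kappa$ to the entries of $A$ and $B$ identifies $\mathcal M(\hat g)$ with $\mathcal M(\tilde g)$, so we work with $\hat g$.

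Let $\hat\Sigma(x)$ be $\Sigma(x)$ in parallel with one state whose input, loop and output weights are $1-M$, $1$ and $0$. For $x\in S$ it realizes $\hat g$.

Now consider any minimal realization of $\hat g$. Call a run *tight* if its length $L$ is at most $N$ and its weight is $g_L$. Call an arc *heavy* if it lies on a tight run. There is a tight run for every $L\leqslant N$ with $g_L\neq\varepsilon$.

*The heavy arcs realize $g_1,\dots,g_N$.* Let $R=e_0\cdots e_L$ be a run of length $L\leqslant N$ consisting of heavy arcs. Choose tight runs $P_he_hQ_h$ for $0\leqslant h\leqslant L$. Together they use the same arcs, with multiplicity, as $R$ and the runs $P_{h+1}Q_h$ for $0\leqslant h<L$. The latter have length at most $2N$, and hence weight at most $\kappa$. So the weight of $R$ is at least $-(2L+1)\kappa>L-M$. It is at most $\hat g_L$, so it is at most $g_L$, as required.

*There is exactly one further state.* Every state lies on a run, and $\hat g_L=L-M$ for large $L$. So the largest mean weight of a circuit is $1$. A circuit of mean $1$ cannot meet a tight run, since inserting it many times would give $-\kappa\leqslant N-M$.

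The order is at most $n+1$, so the heavy arcs use at most $n$ states. By Theorem 3, they form a system isomorphic to $\Sigma(x)$ for a unique $x\in S$. One further state $*$ remains. It has a loop of weight $1$, and all other circuits have smaller mean.

Under a small perturbation no new run becomes tight, while the number of heavy arcs stays the same. So the set of heavy arcs is locally constant and $x$ is continuous.

*The retraction.* Let

$$b=\max_{h\geqslant0}\big((A^hB)_*-h\big),\qquad c=\max_{h\geqslant0}\big((CA^h)_*-h\big).$$

Both maxima are attained at some $h\leqslant n$, so they are continuous. A run of length $L$ through $*$ has weight at most $b+c+L-1$, and this bound is attained for every large $L$. Runs that avoid $*$ grow more slowly. Hence $b+c=1-M$.

First raise $B_*$ to $b$ and $C_*$ to $c$. The bound on runs through $*$ remains valid, so the impulse response is unchanged. Then lower to $\varepsilon$ all arcs except the heavy arcs and the input, loop and output arcs of $*$. The result is isomorphic to $\hat\Sigma(x)$. By monotonicity, the impulse response is unchanged throughout.

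Perform both moves linearly in exponential coordinates. They are continuous, commute with similarities and transposition, and fix every $\hat\Sigma(x)$. So they induce the required deformation retraction. □

## 5. CONSEQUENCES FOR REALIZATION THEORY

### 5.1 *Topology, complexity and arithmetic*

**Corollary 9.** The following hold for scalar impulse responses over $\mathbb Z_\varepsilon$.

(a) Every nonempty finite simplicial complex is homeomorphic to some $\mathcal M(g)$.

(b) Given a realization of $g$ over $\mathbb Z_\varepsilon$, it is undecidable whether $\mathcal M(g)$ is simply connected.

(c) Given two minimal realizations of $g$ over $\mathbb Z_\varepsilon$, it is PSPACE-hard to decide whether a continuous path of minimal realizations of $g$ joins them.

(d) For every $q\geqslant1$ there is a $g$, with minimal order polynomial in $q$, such that every rational minimal realization has an entry whose denominator is divisible by $2^q$.

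**PROOF.** For (a), apply Theorem 3 to the ELCP given by $x\geqslant0$, $\sum_ax_a=1$ and $\prod_{a\in\phi}x_a=0$ for every non-face $\phi$. A vertex $x$ supplies an integer realization $\Sigma(x)$.

Every finite group presentation effectively yields a connected finite complex with that fundamental group. Triviality of finitely presented groups is undecidable (Rabin, 1958), which gives (b).

For (c), take a 3-CNF formula without tautological clauses. Let $S$ consist of the $x\in[0,1]^d$ for which every clause contains a literal $x_a$ or $1-x_a$ equal to $1$. This is the solution set of an ELCP. It is a union of faces of the cube, its vertices are the satisfying assignments, and it contains every edge between two of them. Deciding whether two satisfying assignments are connected by such edges is PSPACE-complete (Gopalan *et al.*, 2009). By Theorem 3(a), $x$ and $x'$ are connected in $S$ if and only if $\Sigma(x)$ and $\Sigma(x')$ are joined by a path of minimal realizations.

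For (d), use the ELCP $2^qx=1$ and the fact that $x$ is a sum of entries. □

### 5.2 *State space transformations*

A matrix $T$ over $\mathbb R_\varepsilon$ is a *transformation* from $(A,B,C)$ to $(A',B',C')$ if

$$TA=A'T,\qquad TB=B',\qquad C=C'T. \tag{11}$$

The two systems then have the same impulse response. Since few max-plus matrices are invertible, non-invertible transformations have been proposed as a substitute for similarities. The $L$- and $M$-transformations of De Schutter (1996) are instances of (11), one in each direction. For the impulse responses of Theorem 3, such transformations never lead to a new minimal realization, however many there are.

**Theorem 10.** Let $g$ be as in Theorem 3(b). Every transformation between two minimal realizations of $g$ is a similarity.

**PROOF.** We may assume that each system is some $\Sigma(x)$ or its transpose.

By (11), the set of lengths of runs from an initial state of the first system is a union of such sets for the second system. Each port circuit has one initial state, and the pure lengths of the runs from that state identify the port. So for each port the two sets coincide. Mixed runs start in input circuits in $\Sigma(x)$ and in output circuits in its transpose. Hence both systems are transposed or neither is. After transposing (11) if necessary, we may assume that neither is.

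The systems now have the same graph. Let a bar denote the Boolean pattern of finite entries. Then $\bar T\bar A=\bar A\bar T$ and $\bar T\bar B=\bar B$. So inserting factors $T$ into $CA^{t-1}B$ does not affect whether this product is finite. For sufficiently negative $\lambda$, the system $(A\oplus\lambda\otimes TA,\,B,\,C)$ therefore has first Markov parameters $g_1,\dots,g_N$. By Theorem 3(a), it has as many arcs as $(A,B,C)$. Hence

$$\bar T\bar A=\bar A\bar T\leqslant\bar A.$$

So if $T_{s's}\ne\varepsilon$, then, among the states, every predecessor of $s$ is a predecessor of $s'$, and every successor of $s'$ is a successor of $s$. If $s$ is not first in its circuit, its predecessor has no other successor, so $s'=s$. If $s$ is first, its only successor has no other predecessor. Since $s'$ has a successor, again $s'=s$.

Thus $T$ is diagonal. Its diagonal entries are finite, because $TA^hB=A'^hB'$ for all $h$ and every state is reachable. □

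The obstruction disappears if we allow an intermediate system that is not minimal.

**Proposition 11.** If two SISO systems $(A_1,B_1,C_1)$ and $(A_2,B_2,C_2)$ have the same impulse response, then some third system has a transformation to each of them.

**PROOF.** Let $A$ be block diagonal with blocks $A_1,A_2$, let $B$ stack $B_1,B_2$, and put $z(t)=A^tB$. There are $c,t_0\geqslant1$ such that, for $t\geqslant t_0$, every component of $z(t+hc)$ is either identically $\varepsilon$ or affine in $h\geqslant0$ (Blondel *et al.*, 2011, Theorem 3). Finitely many slopes occur. For each slope $\mu$, obtain $z^\mu(t)$ from $z(t)$ by replacing the components of smaller slope by $\varepsilon$.

Let $w$ be a row of $A$ or one of the rows $[C_1\ \varepsilon]$ and $[\varepsilon\ C_2]$. After increasing $t_0$, the maximum in $wz(t)$, when finite, is attained at a term of largest slope. So $wz^\mu(t)$ equals $wz(t)$ if that slope is at least $\mu$, and equals $\varepsilon$ otherwise. Hence the two output rows agree on $z^\mu(t)$, and

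$$Az^\mu(t)=z^\mu(t+1),\qquad z^\mu(t+c)=\bigoplus_{\mu'\geqslant\mu}\mu'\otimes z^{\mu'}(t).$$

Let $Z$, with row blocks $Z_1,Z_2$, have as columns the $z(t)$ with $t<t_0$ and the $z^\mu(t)$ with $t_0\leqslant t<t_0+c$. Then $AZ=ZA_0$ and $B=ZB_0$ for suitable $A_0,B_0$, and $C_0:=C_1Z_1=C_2Z_2$. So $Z_1$ and $Z_2$ are transformations from $(A_0,B_0,C_0)$. □

By contrast, equivalent tropical automata over general alphabets need not be connected by any chain of transformations (Ésik and Maletti, 2010).

## 6. CONCLUSIONS AND FUTURE RESEARCH

The nonempty solution set of an ELCP with rational data is homeomorphic to the realization space of a scalar max-plus impulse response if and only if it is bounded. In the bounded case the correspondence is affine and computable in polynomial time. A method that describes all minimal realizations must therefore be able to describe the solution set of any such ELCP. For finite, strictly increasing impulse responses the same sets occur as deformation retracts.

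The order in our construction grows with the ELCP, as a polynomial of high degree, and the system matrices in Theorem 3 are reducible. Which spaces occur for small orders remains open. It would also be useful to know whether Theorem 3 holds with irreducible system matrices.

## 7. REFERENCES

Baccelli, F., G. Cohen, G.J. Olsder and J.P. Quadrat (1992). *Synchronization and Linearity*. Wiley. New York.

Birget, J.-C. (1992). Intersection and union of regular languages and state complexity. *Information Processing Letters* **43**, 185–190.

Blondel, V.D. and N. Portier (2002). The presence of a zero in an integer linear recurrent sequence is NP-hard to decide. *Linear Algebra and its Applications* **351–352**, 91–98.

Blondel, V.D., S. Gaubert and N. Portier (2011). The set of realizations of a max-plus linear sequence is semi-polyhedral. *Journal of Computer and System Sciences* **77**, 820–833. arXiv:1010.3685.

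De Schutter, B. (1996). *Max-Algebraic System Theory for Discrete Event Systems*. PhD thesis. K.U. Leuven.

De Schutter, B. and B. De Moor (1995*a*). The extended linear complementarity problem. *Mathematical Programming* **71**, 289–325.

De Schutter, B. and B. De Moor (1995*b*). Minimal realization in the max algebra is an extended linear complementarity problem. *Systems & Control Letters* **25**, 103–111.

De Schutter, B., W.P.M.H. Heemels and A. Bemporad (2002). Max-plus-algebraic problems and the extended linear complementarity problem — algorithmic aspects. In: *Proceedings of the 15th IFAC World Congress*. Barcelona.

Ésik, Z. and A. Maletti (2010). Simulation vs. equivalence. arXiv:1004.2426.

Gopalan, P., P.G. Kolaitis, E. Maneva and C.H. Papadimitriou (2009). The connectivity of Boolean satisfiability: computational and structural dichotomies. *SIAM Journal on Computing* **38**, 2330–2355.

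Kalman, R.E. (1963). Mathematical description of linear dynamical systems. *SIAM Journal on Control* **1**, 152–192.

Liu, Z. (2026). The complexity of minimal positive realization. arXiv:2610.27962.

Mnëv, N.E. (1988). The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In: *Topology and Geometry — Rohlin Seminar*. pp. 527–543. Springer. Berlin.

Olsder, G.J. and B. De Schutter (1999). The minimal realization problem in the max-plus algebra. In: *Open Problems in Mathematical Systems and Control Theory*. Springer. London.

Rabin, M.O. (1958). Recursive unsolvability of group theoretic problems. *Annals of Mathematics* **67**, 172–194.

Shitov, Y. (2014). The complexity of tropical matrix factorization. *Advances in Mathematics* **254**, 138–156.

Shitov, Y. (2016). A universality theorem for nonnegative matrix factorizations. arXiv:1606.09068.
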